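# Optimal solution of many empirical linear systems with a common coefficient matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $m$ linear systems in $n$ unknowns that share one coefficient matrix, observed once with normal errors. The quadratic risk is minimized over all measurable estimators. Serdobolski's ridge solution with an extension multiple is shown to be asymptotically optimal if and only if $m=o(n)$. For $m/n\to\infty$, an optimal solution and its risk are expressed through the roots of one quartic equation. For square systems with small errors, the leading term of the minimal risk is found for every ratio $m/n$. It is strictly smaller than the value predicted by the replica formula for blind calibration.

# 1 Introduction

Serdobolski [1] studied a system $A\mathbf x=\mathbf b$ in which both $A$ and $\mathbf b$ are observed with normal errors. Among estimators $\gamma(R^TR)R^T\mathbf y$, where $R$ and $\mathbf y$ are the observations, the least average risk belongs to a ridge solution multiplied by a factor $\alpha\ge1$.

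A measured matrix is often used for many right-hand sides. If the unknown vectors are independent and the matrix is known, nothing is gained by solving the systems together. For an empirical matrix this is no longer clear, since each right-hand side carries information about $A$. We ask how many systems are needed to beat the solution of [1], and what solution then replaces it.

The model is the dense normal case of blind calibration. A replica formula for its risk was proposed in [2, 3]. In [4] it was argued, by perturbative expansions and by comparison with matrix denoising, that this formula neglects essential correlations. Optimal spectral estimators are known for covariance and cross-covariance matrices [5, 6] and for denoising [7], and have been proposed for factorization without a copy of either factor [8]. These works do not give the risk of the present problem.

With very many right-hand sides, $AA^T$ becomes known, and an orthogonal factor of $A$ remains to be estimated. This estimation problem occurs in electron microscopy, where an asymptotically unbiased estimator was constructed in [9]. Its posterior normalization is the orthogonal version of the integral of Brézin and Gross [10]. The random matrix involved is a product of two coupled normal matrices, whose spectrum was found in [11] in the complex, nearly square case.

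Below we find the order of the gain for all $m\ge2$, the exact limiting risk for $m/n\to\infty$, and the exact small-error risk of square systems for proportional $m$. We borrow from [5, 6] the idea of computing overlaps of singular vectors as a ratio of spectral densities. A convexity argument then gives optimality among all estimators, without evaluating the group integral.

## 2 Optimal solution

Let $A$ be an $N\times n$ matrix, $N\ge n$, and let the $m$ unknown vectors be the columns of an $n\times m$ matrix $X$. We observe
$$R=A+\delta A,\qquad Y=AX+\delta B .$$
As in [1], all entries of $A,X,\delta A,\delta B$ are independent, and
$$A_{ij}\sim \mathbf N(0,a/n),\quad X_{jl}\sim \mathbf N(0,1/n),\quad \delta A_{ij}\sim \mathbf N(0,p/n),\quad \delta B_{il}\sim \mathbf N(0,q/n).$$
We assume $a>0$, $p>0$, $q\ge0$, and $N/n\to c\in[1,\infty)$ as $n\to\infty$. Put
$$\theta=\frac a{a+p},\qquad \alpha=\frac1\theta,\qquad \kappa=\theta p,\qquad s=\kappa+q .$$
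We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. A scalar added to a matrix stands for a multiple of $I$.

The risk per system and its minimum over all measurable functions of $(R,Y)$ are
$$D(\widehat X)=m^{-1}\mathbf E|\widehat X-X|^2,\qquad D_m=\min_{\widehat X} D(\widehat X).$$
The solution of [1], applied to each column, is $X_{opt}=\theta(\theta^2R^TR+s)^{-1}R^TY$. Its risk
$$D_{opt}=\mathbf E\,n^{-1}\operatorname{tr}\,s(s+\theta^2R^TR)^{-1}$$
does not depend on $m$.

THEOREM 1. There are positive constants $K_1,K_2$, depending only on $a,p,q,c$, such that for all large $n$ and all $m\ge2$,
$$K_1\min(1,m/n)\le D_{opt}-D_m\le K_2\min(1,m/n).$$

To describe the optimum for large $m$, consider the equation
$$Z(\xi):=p\left[\frac{\xi}{1-\xi^2}-\frac{c\theta\,\xi}{1-\theta\xi^2}\right]=\tau. \tag{1}$$
We will show that for $\tau>0$ it has exactly one root $f(\tau)$ in $(0,1)$, and at most one root $\zeta(\tau)$ with positive imaginary part. Let $\Omega$ be the set of $\tau>0$ for which $\zeta(\tau)$ exists, and put $f(0)=f(0+)$. Let
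$$\nu(dt)=\frac{\sqrt{(t_+-t)(t-t_-)}}{2\pi at}\,dt,\qquad t_-\le t\le t_+,\quad t_\pm=a(\sqrt c\pm1)^2,$$
be the limiting eigenvalue law of $A^TA$.

Denote by $\widehat S$ the positive part of the symmetric matrix $\frac nmYY^T-q$. For $\varepsilon>0$ define
$$\widehat X_\varepsilon=\gamma_\varepsilon(R^T\widehat SR)\,R^T\widehat S(\widehat S+q+\varepsilon)^{-1}Y,\qquad \gamma_\varepsilon(u)=\frac{f(\sqrt u)}{\sqrt{u+\varepsilon}}. \tag{2}$$

THEOREM 2. If $n\to\infty$ and $m/n\to\infty$, then
$$\lim D_m=\lim_{\varepsilon\to0}\limsup_{n\to\infty}D(\widehat X_\varepsilon)=D_\infty,$$
where, with $f=f(\tau)$ and $\zeta=\zeta(\tau)$,
$$D_\infty=1-\frac2\pi\int_\Omega\int\frac{t^2}{t+q}\,\frac{\tau f^2\operatorname{Im}\zeta}{(\tau+ft)\,|\tau+\zeta t|^2}\,\nu(dt)\,d\tau. \tag{3}$$
For $q=0$ this reduces to
$$D_\infty=\frac2{\pi p}\int_\Omega(1-f^2)\operatorname{Im}\zeta\,d\tau. \tag{4}$$

COROLLARY. Let $c=1$ and $q=0$. As $p/a\to0$,
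$$\lim_n D_{opt}\sim\sqrt{\frac pa},\qquad D_\infty\sim\frac{2p}{\pi a}\log\frac ap .$$

For $m/n\to\mu\in(0,\infty)$, let $\Pi_\mu$ be the limiting eigenvalue law of $X^TX$. This is the Marchenko–Pastur law with mean $1$ and variance $\mu$, including its atom at zero when $\mu>1$.

THEOREM 3. Let $N=n$ and $m/n\to\mu\in(0,\infty)$. Let $p=\varepsilon p_0$ and $q=\varepsilon q_0$, where $p_0>0$ and $q_0\ge0$ are fixed. As $\varepsilon\to0$, both $\liminf_nD_m$ and $\limsup_nD_m$ equal
$$(1+o(1))\int\sqrt{\frac{q+pt}{a}}\;\Pi_\mu(dt). \tag{5}$$

## 3 Discussion

By Theorem 1, the solution of [1] is optimal up to $O(1/n)$ for any bounded number of systems, even against nonlinear estimators. It ceases to be optimal once $m$ is a positive fraction of $n$.

The gain can be large. For square systems with small errors, $\lim_n D_{opt}\sim\sqrt{(p+q)/a}$. Formula (5) is strictly smaller for every $\mu>0$, by Jensen's inequality. For $q=0$ the ratio of the two is $8/(3\pi)$ at $\mu=1$ and is asymptotic to $\mu^{-1/2}$ for large $\mu$. In the regime of the Corollary, even the power of $p$ changes.

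The extension multiple $\alpha$ of [1] also turns out to be a critical number of equations per unknown. Equation (1) gives
$$f(0)=0\quad\text{for } c\le\alpha,\qquad f(0)=\sqrt{\frac{c-\alpha}{c-1}}\quad\text{for } c>\alpha .$$
In the proof of Theorem 2, the values of $f$ are the limiting singular values of the posterior mean of the unknown orthogonal factor. They are thus bounded away from zero exactly when $c>\alpha$.

Theorem 3 contradicts the replica formula. For $a=1$, $N=n$, $q>0$ and normal unknowns, equations (6), (25), (26) of [2] for the risk $E$ and the matrix error $d$ read
$$\frac1E=1+\frac{1-d}{L},\qquad \frac1d=\frac1\kappa+\frac{\mu(1-E)}L,\qquad L=q+d+E(1-d).$$
The first gives $EL=q+d$, so that $E\sim\sqrt{q+d}$ for small errors. The second gives $1-\mu E\le d/\kappa\le1$. Hence every solution satisfies $E\sim\sqrt{p+q}$, whatever the fixed value of $\mu$. This exceeds (5), so the inexactness asserted in [4] is proved for the calibration problem.

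When $\mu$ and the error variances are both fixed, we obtain only bounds. The exact risk in that regime is not determined here.

## Proof of Theorem 1

Throughout the proofs, $\langle B\rangle=n^{-1}\operatorname{tr}B$. A *standard* matrix has independent $\mathbf N(0,1/n)$ entries. We use the Marchenko–Pastur theorem [12] and two further facts.

(a) For $k\ge l$, with probability at least $1-2e^{-nx^2/2}$, all singular values of a standard $k\times l$ matrix are within $\sqrt{l/n}+x$ of $\sqrt{k/n}$ [13, Theorem II.13].

(b) For $2\le m\le n/2$, large $n$ and $t\ge1$, we have $\mathbf P\{\|(X^TX)^{-1}\|^{1/2}\ge2et\}\le t^{-n/2}$ [14, Proposition 10.4].

Put $M=\theta R$. Then $A=M+\sqrt\kappa\,G$, where $G$ is standard and independent of $R$, and $X_{opt}=(M^TM+s)^{-1}M^TY$.

*Upper bound.* Since $D_{opt}\le1$, we may assume $m\le n/2$. Put $F=Y-MX$ and $C=q+\kappa X^TX$. Given $(R,X)$, the rows of $F$ are independent $\mathbf N(0,C/n)$. Thus $F=HC^{1/2}$ with $H$ standard, and the posterior density $\varphi$ of $X$ satisfies
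$$\log\varphi=\text{const}-\tfrac n2|X|^2-\tfrac N2\log\det C-\tfrac n2\operatorname{tr}FC^{-1}F^T .$$
Differentiation gives
$$\tfrac sn\nabla\log\varphi=(M^TM+s)(X_{opt}-X)+\Xi,$$
$$\Xi=\kappa M^THC^{-1/2}(I-X^TX)+s\kappa XC^{-1/2}\left(H^TH-\tfrac Nn\right)C^{-1/2}.$$

By (a) and (b), each fixed moment of $\|M\|,\|H\|,\|X\|,\|C^{-1}\|$ is bounded for large $n$. The norms $\|I-X^TX\|$ and $\|H^TH-N/n\|$ are $O(\sqrt{m/n})$ in every $L^k$. Hence $m^{-1}\mathbf E|\Xi|^2\le\mathbf E\|\Xi\|^2=O(m/n)$.

The density $\varphi$ is continuously differentiable, also when $q=0$. Indeed, $Y$ has full column rank almost surely. Near a rank-deficient $X$, the term $\operatorname{tr}FC^{-1}F^T$ is therefore at least a positive multiple of $\|C^{-1}\|$, and $\varphi$ vanishes there with its gradient. The gradient is integrable, so $\mathbf E[\nabla\log\varphi\mid R,Y]=0$. It follows that
$$\mathbf E[X\mid R,Y]-X_{opt}=(M^TM+s)^{-1}\mathbf E[\Xi\mid R,Y].$$
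Consequently $D_{opt}-D_m\le s^{-2}m^{-1}\mathbf E|\Xi|^2=O(m/n)$.

*Lower bound.* By symmetry, $D_m$ is the least risk for the first column $\mathbf x_1$ of $X$. Let $\mathbf y_l$ be the columns of $Y$. Put $S=AA^T$, $V=MM^T$, $W=q-V$, and
$$\widetilde S=\frac n{m-1}\sum_{l\ge2}\mathbf y_l\mathbf y_l^T-q,\qquad \mathbf t=M^T\widetilde SW\mathbf y_1 .$$
Let $\mathbf e=\mathbf x_1-M^T(V+s)^{-1}\mathbf y_1$ be the error of the solution of [1]. Adding the best constant multiple of $\mathbf t$ to that solution gives
$$D_{opt}-D_m\ge(\mathbf E\,\mathbf e^T\mathbf t)^2/\mathbf E|\mathbf t|^2. \tag{6}$$

Given $(A,R,\mathbf x_1,\mathbf y_1)$, the matrix $\widetilde S$ has mean $S$. For a fixed vector $\mathbf v$, the conditional mean of $|(\widetilde S-S)\mathbf v|^2$ is at most $\frac{N+1}{m-1}\|S+q\|^2|\mathbf v|^2$. Therefore $\mathbf E|\mathbf t|^2=O(1+n/m)$, and
$$\mathbf E\,\mathbf e^T\mathbf t=\mathbf E\langle M^TSWA\rangle-\mathbf E\langle(V+s)^{-1}VSW(S+q)\rangle .$$

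Substitute $A=M+\sqrt\kappa G$ and average over $G$ by Wick's formula. Up to terms of norm $O(1/n)$, with constants polynomial in $\|M\|$,
$$\mathbf E[SWA\mid R]=(V+\kappa)WM+\kappa\langle W\rangle M,$$
$$\mathbf E[SW(S+q)\mid R]=(V+\kappa)W(V+s)+\kappa\langle W\rangle(V+\kappa)+\kappa\langle VW\rangle .$$
Since $q\langle W\rangle-\langle VW\rangle=\langle W^2\rangle$, we obtain
$$\mathbf E\,\mathbf e^T\mathbf t=\kappa\,\mathbf E\,\langle V(V+s)^{-1}\rangle\langle W^2\rangle+O(1/n).$$
This has a positive limit, because the limiting spectrum of $V$ is not a single point. Inequality (6) completes the proof. ∎

## Proof of Theorem 2

**Step 1. The roots.** Let $Q$ be the open first quadrant. The equation $Z(\xi)=z$ is equivalent to the quartic
$$z(1-\xi^2)(1-\theta\xi^2)=p\xi\,[1-c\theta+\theta(c-1)\xi^2].$$
The function $Z$ preserves the real and imaginary axes, so for $z\in Q$ no root lies on an axis. For large $z\in Q$ the roots are approximately $\pm1-p/(2z)$ and $\pm\theta^{-1/2}+pc/(2z)$. By continuity, each open quadrant contains exactly one root for every $z\in Q$. Denote the roots in the first and second quadrants by $f(z)$ and $\zeta(z)$. They are analytic on $Q$.

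For $z=\tau>0$ there is still no root on the imaginary axis, so exactly two roots have positive real part. The intermediate value theorem puts one in $(0,1)$ and one in $(\theta^{-1/2},\infty)$. The former is simple with $Z'>0$, so it is the boundary value of $f(z)$. In particular $f(\tau)$ is continuous and increasing. The remaining two roots are either real or conjugate. Hence $\zeta(z)$ tends to $\zeta(\tau)$ on $\Omega$, and its imaginary part tends to zero elsewhere on $(0,\infty)$.

**Step 2. The observer who knows $S=AA^T$.** Write $A=U\Lambda^{1/2}O$. Here $U$ has orthonormal columns, $\Lambda$ is positive diagonal, and both are functions of $S$. The matrix $O$ is Haar orthogonal and independent of $S$. Given $S$, the posterior density of $O$ is proportional to $\exp(\frac np\operatorname{tr}O^TJ)$, where
$$J=\Lambda^{1/2}U^TR=\Lambda O+\sqrt p\,\Lambda^{1/2}G,\qquad J^TJ=R^TSR,$$
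and $G$ now denotes a standard $n\times n$ matrix.

Given $S$, the matrix $Y$ is independent of $(O,R)$. Therefore
$$\mathbf E[X\mid S,R,Y]=\bar O^T\Theta,\qquad \bar O=\mathbf E[O\mid S,R],\qquad \Theta=\Lambda^{1/2}(\Lambda+q)^{-1}U^TY .$$
Given $(S,R)$, the columns of $\Theta$ are $\mathbf N(0,h(\Lambda)/n)$, where $h(t)=t/(t+q)$. This observer has risk
$$D^\circ=1-\mathbf E\langle\bar O^Th(\Lambda)\bar O\rangle\le D_m. \tag{7}$$

Let $J=\sum_i\tau_i\mathbf u_i\mathbf v_i^T$ be a singular value decomposition, and put $o_i=\mathbf u_i^TO\mathbf v_i$. Conjugation by diagonal sign matrices in the singular bases shows that $\bar O=\sum_i\bar o_i\mathbf u_i\mathbf v_i^T$, with $\bar o_i=\mathbf E[o_i\mid S,R]$. The numbers $\bar o_i$ are the partial derivatives of
$$\frac pn\log\int\exp\Big(\frac np\sum_i\tau_iO_{ii}\Big)dO .$$
This function of $(\tau_1,\dots,\tau_n)$ is convex, symmetric, and even in each variable. Hence
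$$0\le\bar o_i\le1,\qquad \bar o_i\le\bar o_j\ \text{ whenever }\ \tau_i\le\tau_j. \tag{8}$$

**Step 3. Three spectral measures.** Consider
$$\rho_n=\frac1n\sum_i\delta_{\tau_i},\qquad \rho_n^o=\frac1n\sum_io_i\,\delta_{\tau_i},\qquad \rho_n^h=\frac1n\sum_i\mathbf u_i^Th(\Lambda)\mathbf u_i\,\delta_{\tau_i}.$$
They satisfy $|\rho_n^o|\le\rho_n$ and $0\le\rho_n^h\le\rho_n$. Replacing $J$ by $JO^T$, we may compute their joint law with $O=I$. We condition on $\Lambda$, and may suppose that its norm is bounded and its spectral law tends to $\nu$.

For $z\in Q$ let
$$\mathcal G=\begin{pmatrix}z&-J\\-J^T&z\end{pmatrix}^{-1},$$
with blocks $\mathcal G_{11},\mathcal G_{12},\mathcal G_{21},\mathcal G_{22}$. Then
$$\langle\mathcal G_{11}\rangle=\langle\mathcal G_{22}\rangle=\int\frac{z\,\rho_n(d\tau)}{z^2-\tau^2},\quad \langle\mathcal G_{12}\rangle=\int\frac{\tau\,\rho_n^o(d\tau)}{z^2-\tau^2},\quad \langle h(\Lambda)\mathcal G_{11}\rangle=\int\frac{z\,\rho_n^h(d\tau)}{z^2-\tau^2}.$$
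These traces, and $\langle\Lambda\mathcal G_{11}\rangle$, have variance $O(n^{-2})$ by the Gaussian Poincaré inequality. Put $g_n=\mathbf E\langle\mathcal G_{22}\rangle$ and $\omega_n=z-p\,\mathbf E\langle\Lambda\mathcal G_{11}\rangle$. Integration by parts in $G$, applied to the identity defining $\mathcal G$, gives
$$\begin{pmatrix}z-pg_n\Lambda&-\Lambda\\-\Lambda&\omega_n\end{pmatrix}\mathbf E\,\mathcal G=I+O(1/n)$$
in operator norm. The left factor has imaginary part at least $\operatorname{Im}z$, so its inverse is bounded.

Pass to a subsequence along which the three mean measures converge to $\rho,\rho^o,\rho^h$, with corresponding transforms $g,k,g_h$. The limits have bounded support, by (a). If $\omega$ is a limit point of $\omega_n$ and $\Delta(t)=(z-pgt)\omega-t^2$, inversion of the block matrix yields
$$g=\int\frac\omega\Delta\,d\nu,\qquad k=\int\frac t\Delta\,d\nu,\qquad g_h=\int\frac{h\omega}\Delta\,d\nu,\qquad \omega=z-p\omega k .$$

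For large $z$ we have $g=O(z^{-1})$ and $k=O(z^{-2})$. Let $\xi_1\approx1$ and $\xi_2\approx-1$ be defined by $\xi_1+\xi_2=-pg$ and $\xi_1\xi_2=-(1+pk)$. Then
$$\omega=-\frac z{\xi_1\xi_2},\qquad \Delta(t)=-\frac{(z+\xi_1t)(z+\xi_2t)}{\xi_1\xi_2}.$$
For $\xi=\xi_1$ and $\xi=\xi_2$ it follows that
$$\int\frac{\nu(dt)}{t+z/\xi}=\xi g-k=\frac{1-\xi^2}p .$$
The Marchenko–Pastur equation says that $e=\int(t+r)^{-1}\nu(dt)$ satisfies $r=1/e-ac/(1+ae)$. With $r=z/\xi$ and $e=(1-\xi^2)/p$, this becomes $Z(\xi)=z$. Thus $\xi_1=f(z)$ and $\xi_2=\zeta(z)$. By analytic continuation, throughout $Q$,
$$g=-\frac{f+\zeta}p,\qquad k=-\frac{1+f\zeta}p,\qquad g_h=\int\frac{z\,h(t)\,\nu(dt)}{(z+ft)(z+\zeta t)}. \tag{9}$$

The measure $\rho$ has no atom at zero. Indeed, $\xi Z(\xi)\to p(c-1)$ as $\xi\to\infty$. So, as $z\to0$, all limit points of $zf$ and $z\zeta$ lie in $\{0,p(c-1)\}$. Along the ray $\arg z=\pi/4$ this gives $\rho(\{0\})=\lim zg(z)\le0$.

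Stieltjes inversion in (9), together with Step 1, now gives
$$\rho(d\tau)=\frac2{\pi p}\,1_\Omega\operatorname{Im}\zeta\,d\tau,\qquad \rho^o=f\rho, \tag{10}$$
$$\rho^h(d\tau)=\frac2\pi\,1_\Omega\int\frac{\tau\,t\,h(t)\operatorname{Im}\zeta}{(\tau+ft)|\tau+\zeta t|^2}\,\nu(dt)\,d\tau .$$
For the last formula we used $\rho^h\le\rho$, which confines $\rho^h$ to $\Omega$. The limits do not depend on the subsequence. By the variance bounds, the three random measures converge weakly in probability.

**Step 4. The posterior mean.** Put
$$\eta_n=\sup_x\Big|\frac1n\sum_{\tau_i\ge x}(o_i-f(\tau_i))\Big|\le2 .$$
The positive measures $\rho_n+\rho_n^o$ and $(1+f)\rho_n$ have the same atomless limit, by (10). Their distribution functions therefore converge uniformly in probability, and $\mathbf E\eta_n\to0$.

Let $d_i=\bar o_i-f(\tau_i)$. Conditioning on $(S,R)$ shows that $|n^{-1}\sum_{\tau_i\ge x}d_i|\le\mathbf E[\eta_n\mid S,R]$ for every $x$. Any nondecreasing function of $\tau_i$ with values in $[0,1]$ is a mixture of indicators of sets $\{\tau_i\ge x\}$. Hence the same bound holds for $|n^{-1}\sum_i d_if(\tau_i)|$ and, by (8), for $|n^{-1}\sum_i d_i\bar o_i|$. Subtracting the two sums, we get
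$$\mathbf E\,\frac1n\sum_i(\bar o_i-f(\tau_i))^2\le2\,\mathbf E\eta_n\to0. \tag{11}$$
Consequently $D^\circ\to1-\int f^2d\rho^h$, which is (3). For $q=0$ we have $\rho^h=\rho$, which gives (4). By (7), $\liminf D_m\ge D_\infty$.

**Step 5. Attainment.** First replace $\widehat S$ by $S$ in (2). The result is
$$O_\varepsilon^T\big(I-\varepsilon(\Lambda+q+\varepsilon)^{-1}\big)\Theta,\qquad O_\varepsilon=\sum_if_\varepsilon(\tau_i)\mathbf u_i\mathbf v_i^T,\qquad f_\varepsilon(\tau)=\frac{\tau f(\tau)}{\sqrt{\tau^2+\varepsilon}}.$$
Since $h\le1$ and $\|O_\varepsilon\|\le1$, its risk exceeds $D^\circ$ by at most
$$2\,\mathbf E\,\frac1n\sum_i(f_\varepsilon(\tau_i)-\bar o_i)^2+2\,\mathbf E\langle\varepsilon^2(\Lambda+\varepsilon)^{-2}\rangle .$$
By (11), this tends to $2\int(f_\varepsilon-f)^2d\rho+2\int\varepsilon^2(t+\varepsilon)^{-2}d\nu$. The limit vanishes as $\varepsilon\to0$, because neither $\rho$ nor $\nu$ has an atom at zero.

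If $m/n\to\infty$, then $\|\widehat S-S\|\to0$ in probability, by (a). Continuous matrix functions are uniformly continuous in operator norm on bounded sets of symmetric matrices, independently of the dimension. Thus, for fixed $\varepsilon$, the matrix multiplying $Y$ in (2) changes by $o(1)$ in probability when $S$ is replaced by $\widehat S$. Its norm is always at most $\|R\|/\sqrt\varepsilon$, and $|Y|^2/m$ has bounded moments. The risk therefore changes by $o(1)$. ∎

## Proof of the Corollary

Dividing $R$ and $Y$ by $\sqrt a$, we may take $a=1$. For $c=1$ the singular values of $M$ have limiting density
$$\varrho(\sigma)=\frac{\sqrt{4\theta-\sigma^2}}{\pi\theta}\le\varrho(0)=\frac2{\pi\sqrt\theta}. \tag{12}$$
Thus $\lim_nD_{opt}=\int s(s+\sigma^2)^{-1}\varrho\,d\sigma\sim\sqrt s$ for small errors.

Equation (1) becomes $\tau(1-\xi^2)(1+p-\xi^2)=p^2\xi$. Fix a large $K$ and split (4) into three ranges.

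For $Kp^2\le\tau\le1/K$, put $\beta=p/\sqrt\tau$ and $1-\xi^2=\beta y$. Then $y(y+\sqrt\tau)=\xi=\pm\sqrt{1-\beta y}$. At $\beta=\tau=0$ the roots $y=\pm1,\pm i$ are simple. Hence $1-f^2$ and $2\operatorname{Im}\zeta$ both equal $\beta(1+O(K^{-1/2}))$. This range contributes
$$\big(1+O(K^{-1/2})\big)\int_{Kp^2}^{1/K}\frac{p\,d\tau}{\pi\tau}.$$

For $\tau>1/K$ the equation gives $1-f^2\le p\sqrt K$. Since $\rho$ is a probability measure, the contribution is $O_K(p)$.

For $\tau<Kp^2$ and $p\le1$ the equation gives $|\zeta|\le2+2(p^2/\tau)^{1/3}$, so the contribution is again $O_K(p)$.

Let $p\to0$ and then $K\to\infty$. ∎

## Proof of Theorem 3

Again take $a=1$. Condition on $R$ and pass to its singular bases, so that
$$Y=AX+\sqrt q\,H,\qquad A=\Sigma+\sqrt\kappa\,G,\qquad \Sigma=\operatorname{diag}(\sigma_i).$$
Here $G,X,H$ are independent standard matrices, and the $\sigma_i$ have limiting density (12).

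Put $\delta=\varepsilon^{1/4}$ and $B=\{i:\sigma_i\le\delta\}$, and let $L$ be the complement of $B$. For small $\varepsilon$, we have $|B|\le\delta n$ with probability tending to one. Single subscripts denote rows or sets of rows, and double subscripts denote blocks. As before, $C=q+\kappa X^TX$. Order symbols below refer to $\varepsilon\to0$, after $n\to\infty$.

*Upper bound.* Take $\widehat X_L=\Sigma_L^{-1}Y_L$, where $\Sigma_L=\operatorname{diag}(\sigma_i)_{i\in L}$. These rows contribute $n^{-1}\sum_{i\in L}s/\sigma_i^2=O(\varepsilon^{3/4})$ to the risk. By (a), $\|\widehat X_L-X_L\|=O(\varepsilon^{1/4})$ in every $L^k$.

Fix $\eta>0$ and put
$$C_1=q+\eta\varepsilon+\kappa X_L^TX_L,\qquad \widehat C=q+\eta\varepsilon+\kappa\widehat X_L^T\widehat X_L .$$
Then $\|\widehat C-C_1\|=O(\varepsilon^{5/4})$ in every $L^k$. For $i\in B$ take
$$\widehat X_i=\sigma_iY_i(\sigma_i^2+\widehat C)^{-1}.$$

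We have $Y_i=\sigma_iX_i+W_i+\sqrt\kappa\,G_{iB}X_B$, where $W_i=\sqrt\kappa\,G_{iL}X_L+\sqrt qH_i$. Given $X_L$, the row $W_i$ is $\mathbf N(0,(C_1-\eta\varepsilon)/n)$ and independent of $X_i$. Replace $\widehat C$ by $C_1$ and drop the last term of $Y_i$. The total mean squares of these two changes, divided by $m$, are at most constant multiples of
$$\varepsilon^{5/2}\int_0^\infty\frac{\sigma^2(\sigma^2+\varepsilon)}{(\sigma^2+\eta\varepsilon)^4}\,d\sigma=O_\eta(\varepsilon),\qquad \varepsilon\delta\int_0^\infty\frac{\sigma^2\,d\sigma}{(\sigma^2+\eta\varepsilon)^2}=O_\eta(\varepsilon^{3/4}).$$

The remaining error in row $i$ is $(\sigma_iW_i-X_iC_1)(\sigma_i^2+C_1)^{-1}$. Its mean square is at most $n^{-1}\mathbf E\operatorname{tr}C_1(\sigma_i^2+C_1)^{-1}$, and $C_1\le C+\eta\varepsilon$. Sum over $i$, using (12) and $\int_0^\infty b(\sigma^2+b)^{-1}d\sigma=\frac\pi2\sqrt b$. This gives
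$$\limsup_nD_m\le\theta^{-1/2}\int\sqrt{q+\kappa t+\eta\varepsilon}\;\Pi_\mu(dt)+o_\eta(\sqrt\varepsilon).$$
Let $\varepsilon\to0$ and then $\eta\to0$.

*Lower bound.* Fix $K$ and a row $i$ with $\sigma_i\le K\sqrt\varepsilon$. For small $\varepsilon$ it belongs to $B$. Put $\mathbf w=A_{LL}^{-1}A_{Li}$, and let $P$ be the orthogonal projection onto $\mathbf w^\perp$. We reveal to the observer:

- all entries of $G$ outside the block $G_{BL}$, and the vector $G_{BL}\mathbf w$;
- the rows $X_j$ for $j\in B\setminus\{i\}$;
- the noise $H_L$.

This can only reduce the risk for $X_i$.

Observing $Y_L$ is now equivalent to observing $\widetilde X=X_L+\mathbf wX_i$. Given $\widetilde X$ and the revealed quantities, $X_i$ is normal with covariance $I/(n(1+|\mathbf w|^2))$. After known terms are subtracted, $Y_B$ becomes
$$\mathbf bX_i+\sqrt\kappa\,G_{BL}P\widetilde X+\sqrt q\,H_B,\qquad \mathbf b=A_{Bi}-\sqrt\kappa\,G_{BL}\mathbf w .$$
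The vector $\mathbf b$ is known, while $G_{BL}P$, $H_B$ and $X_i$ are conditionally independent. We thus have an ordinary normal linear model. Its noise rows are independent with covariance $\widetilde C/n$, where
$$\widetilde C=q+\kappa\widetilde X^TP\widetilde X=q+\kappa X_L^TPX_L .$$
The posterior covariance of $X_i$ is therefore exactly $\psi(\widetilde C)/n$, where
$$\psi(t)=\frac t{(1+|\mathbf w|^2)\,t+|\mathbf b|^2}.$$

By (a), with probability tending to one, $\|G\|\le3$ and $\|G_{BB}\|\le3\sqrt\delta$. On this event $\|A_{LL}^{-1}\|\le2/\delta$ for small $\varepsilon$, and uniformly in $i$,
$$|\mathbf w|=O(\varepsilon^{1/4}),\qquad |\mathbf b|\le\sigma_i+O(\varepsilon^{5/8}).$$
The matrix $C-\widetilde C$ has rank at most $|B|+1$, and $\psi$ is increasing with values in $[0,1]$. By interlacing, $\operatorname{tr}\psi(\widetilde C)\ge\operatorname{tr}\psi(C)-|B|-1$. Summing over the chosen rows gives
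$$\liminf_nD_m\ge\int_0^{K\sqrt\varepsilon}\left[\int\frac{(q+\kappa t)\,\Pi_\mu(dt)}{(1+O(\sqrt\varepsilon))(q+\kappa t)+(\sigma+O(\varepsilon^{5/8}))^2}-\frac\delta\mu\right]\varrho(\sigma)\,d\sigma .$$
Substitute $\sigma=x\sqrt\varepsilon$. By bounded convergence, the right side divided by $\sqrt\varepsilon$ tends to
$$\frac2\pi\int_0^K\int\frac{q_0+p_0t}{q_0+p_0t+x^2}\,\Pi_\mu(dt)\,dx .$$
As $K\to\infty$, this increases to $\int\sqrt{q_0+p_0t}\;\Pi_\mu(dt)$, which matches the upper bound. ∎
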